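# Exact Asymptotic Minimax Rate of Stochastic Approximation for Weakly Contractive Maps with a Convex Modulus in Infinite-Dimensional Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider projected stochastic approximation of the fixed point of a weakly contractive operator with modulus $\phi$ in a Hilbert space. The operator is observed with unbiased errors of variance at most $\sigma^2$. Alber, Chidume and Li proved mean square convergence when $\psi(t)=\sqrt t\,\phi(\sqrt t)$ is convex. Under this hypothesis, and with $r-\phi(r)$ nondecreasing, we give steps for which the mean square error falls to $t$ within $(1+o(1))\,\sigma^2\int_t^{D^2}\psi(s)^{-2}ds$ observations as $t\to0$, where $D$ bounds the initial distance. We prove that no method improves this worst-case count even by a constant factor, provided that the space is infinite-dimensional, the domain contains the ball of radius $D$ about the starting point, and the law of the error may depend on the point of observation. For $\phi(r)\sim cr^p$, the minimax error after $n$ observations is then asymptotic to $(\sigma^2/(pc^2n))^{1/p}$. Without convexity and in any dimension, we find the minimax error for large $n$ up to an absolute constant. We also remove convexity and square summability of the steps from the convergence theorem.

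**Keywords:** Hilbert Spaces; Stochastic Approximation; Weakly Contractive Operators; Mean Square Convergence; Minimax Risk; Exact Constants; Lower Bounds

## 1. Introduction

Let $G$ be a closed convex subset of a real separable Hilbert space $H$, and let $T:G\to H$. We ask how accurately a solution $x^*\in G$ of

$$x=Tx \tag{1.1}$$

can be recovered from $n$ noisy values of $T$. A solution is always assumed to exist. We follow the setting of Alber, Chidume and Li [1], who treat the class of operators introduced in [2].

**Definition 1.1.** The map $T$ is *weakly contractive* if, for some function $\phi$ with $\phi(0)=0$ and $\phi>0$ on $(0,\infty)$,

$$\|Tx-Ty\|\le\|x-y\|-\phi(\|x-y\|),\qquad x,y\in G. \tag{1.2}$$

**Definition 1.2.** Such a function $\phi$ is a *modulus* if it is continuous and strictly increasing and $r-\phi(r)$ is nondecreasing. A modulus is *regular* if $\psi(t)=\sqrt t\,\phi(\sqrt t)$ is convex on $[0,\infty)$.

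Convexity of $\psi$ is the hypothesis of the main theorem of [1]. Every convex modulus is regular, since $2\psi'(r^2)=\phi(r)/r+\phi'(r)$. For a regular modulus, $0\le\psi(t)\le t$. Hence $\psi$ is 1-Lipschitz, $\psi(t)/t$ is nondecreasing, and the limit $\mu=\lim_{t\to0}\psi(t)/t$ exists. The case $\mu=0$ is called *degenerate*.

The stochastic approximation method is

$$x_{n+1}=\mathrm{Pr}_G\big(x_n-\alpha_n(x_n-Tx_n+\xi_n)\big),\qquad n=0,1,\dots,\quad x_0\in G. \tag{1.3}$$

Here $\mathrm{Pr}_G$ is the metric projection and the steps $\alpha_n\in[0,1]$ are deterministic. We assume that, for some filtration $(\mathcal F_n)$ and some $\sigma>0$, the point $x_0$ is $\mathcal F_0$-measurable, $\xi_n$ is $\mathcal F_{n+1}$-measurable, and

$$E[\xi_n\mid\mathcal F_n]=0,\qquad E[\|\xi_n\|^2\mid\mathcal F_n]\le\sigma^2. \tag{1.4}$$

This includes the independent errors of [1].

We compare (1.3) with all other methods in the usual bounded-variance model. An *oracle* for $T$ is a measurable map $\widehat T:G\times[0,1]\to H$ such that, for $V$ uniform on $[0,1]$,

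$$E\,\widehat T(x,V)=Tx,\qquad E\|\widehat T(x,V)-Tx\|^2\le\sigma^2,\qquad x\in G.$$

A *method* queries points $y_0,\dots,y_{n-1}\in G$, receives the answers $\widehat T(y_i,V_i)$ with independent uniform $V_i$, and returns $y_n\in H$. Each $y_i$ is a measurable function of the earlier answers and of an independent random seed. Given $G$, $\phi$, $\sigma$, a point $x_0\in G$ and $D>0$, the *minimax risk* is

$$R_n=\inf_{\text{methods}}\ \sup_{T,\widehat T}\ E\|y_n-x^*\|^2 .$$

The supremum is over all $T$ satisfying (1.2) with $\|x^*-x_0\|\le D$, and over all their oracles. For lower bounds we assume that

$$\{x\in H:\|x-x_0\|\le D\}\subseteq G. \tag{1.5}$$

For a regular modulus put

$$N(t)=\sigma^2\int_t^{D^2}\frac{ds}{\psi(s)^2}\quad(0<t\le D^2),\qquad \Lambda=N^{-1}:[0,\infty)\to(0,D^2]. \tag{1.6}$$

Our main result, Theorem 4.4, states that if $\phi$ is regular, $\dim H=\infty$ and (1.5) holds, then

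$$\lim_{n\to\infty}R_n/\Lambda(n)=1,$$

and that the last iterate of (1.3) attains this risk asymptotically. The steps are explicit. They depend on $\phi,\sigma,D$, but not on the total number of observations.

In the degenerate case, the exact lower bound uses errors whose law depends on the query. For additive independent errors, for finite dimension, and for moduli that are not regular, we determine the risk for large $n$ up to an absolute constant (Theorem 4.2).

Theorem 3.1 of [1] gives mean square convergence for convex $\psi$ and square summable steps, with a rate along a subsequence. Estimates for all $n$ are given there under an additional condition on intersections of certain graphs. For $\phi(r)=r^p$, the best steps in [1, Corollary 4.6] give the order $n^{-1/p}$. Later upper bounds under general moduli or Lyapunov drift conditions appear in [3,4].

For nonexpansive maps, the residual $\|x_n-Tx_n\|$ was studied in [5], and the method of [6] brings it to $O(\sigma n^{-1/2}\ln n+D/n)$ when $G=H$. Since $\phi(\|x-x^*\|)\le\|x-Tx\|$, this bounds the distance with a logarithmic loss, although without knowledge of $\phi$. For strict contractions, the statistical complexity is determined up to constants in [7]. In convex minimization, optimal orders under power growth are known [8,9], as are local minimax bounds [10]. Exact constants are classical for smooth non-degenerate problems [11,12]. To our knowledge, an exact minimax constant for degenerate weakly contractive problems has not been found before.

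Several of our tools are borrowed. Choosing steps by minimizing a one-step bound goes back to Dvoretzky [13]. Hard problems that disclose one direction at a time originate in [14], and were used for fixed points in [15]. We hide the directions by randomization, as in [16]. We delay their disclosure by Bernoulli errors, as Arjevani et al. [17] do; see [18] for fixed point problems. The new ingredient is a chain operator that satisfies (1.2) at all scales at once, with asymptotically no loss in the constant (Lemma 5.1).

## 2. Auxiliary Inequalities

The first lemma uses subdivision of segments, an idea found in Boyd and Wong [19].

**Lemma 2.1.** *If $T$ is weakly contractive with a function $\phi$, then it also satisfies (1.2) with the convex modulus*

$$\phi^*(r)=\sup_{s>0}\ \min\{1,\phi(s)/s\}\,(r-s)_+ .$$

**Proof.** The function $\phi^*$ is a supremum of convex, nondecreasing, 1-Lipschitz functions vanishing at $0$, and it is positive for $r>0$. It is therefore a convex modulus.

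Let $r=\|x-y\|>s$. Divide the segment $[x,y]\subseteq G$ into $\lfloor r/s\rfloor$ pieces of length $s$ and a remainder. Applying (1.2) to each piece gives

$$\|Tx-Ty\|\le r-\lfloor r/s\rfloor\phi(s)\le r-(r-s)\phi(s)/s .$$

It remains to optimize over $s$. $\square$

In the rest of this section $\phi$ is a regular modulus.

**Lemma 2.2.** *The function $\Lambda$ decreases to $0$ and has the following properties:*

*i) $\Lambda'=-\psi(\Lambda)^2/\sigma^2$, and every positive power of $\Lambda$ is convex;*

*ii) $\phi(\sqrt{\Lambda(\tau)})\le\sigma/\sqrt\tau$, and $\tau\Lambda(\tau)$ is nondecreasing;*

*iii) for $w(\tau)=\sigma^2/\psi(\Lambda(\tau))$, the ratio $w(\tau)/\tau$ is nonincreasing and tends to $\mu$ as $\tau\to\infty$.*

**Proof.** Since $\psi(s)\le s$, we have $N(0+)=\infty$, so $\Lambda$ is well defined and decreases to $0$. Differentiating (1.6) gives the formula for $\Lambda'$. Thus $(\ln\Lambda)'=-\phi(\sqrt\Lambda)^2/\sigma^2$ is increasing, which proves i).

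For $s\ge t$ we have $\psi(s)\ge s\psi(t)/t$. Hence
$$N(t)\le\sigma^2t/\psi(t)^2=\sigma^2/\phi(\sqrt t)^2 .$$
This is the first claim of ii). It also shows that $(\ln(\tau\Lambda(\tau)))'\ge0$.

Finally, $w$ is locally Lipschitz, and $w'(\tau)=\psi'(\Lambda(\tau))$ outside a countable set. This derivative is nonincreasing and tends to $\mu$. So $w$ is concave with $w(0)>0$, and iii) follows. $\square$

Our optimal steps are defined by

$$\lambda_0=D^2,\qquad \alpha_n=\frac{\psi(\lambda_n)}{\sigma^2+\psi(\lambda_n)},\qquad \lambda_{n+1}=\lambda_n-\alpha_n\psi(\lambda_n). \tag{2.1}$$

Note that $0<\alpha_n<1$ and $0<\lambda_{n+1}<\lambda_n$.

**Lemma 2.3.** *Let $a_n\ge0$ and $\alpha_n\in[0,1]$ satisfy*

$$a_{n+1}\le a_n-\alpha_n(2-\alpha_n)\psi(a_n)+\sigma^2\alpha_n^2. \tag{2.2}$$

*i) For every $t>0$ and $l\le n$, with $\kappa=\psi(t)/t$,*

$$a_n\le a_l\exp\Big(-\kappa\sum_{k=l}^{n-1}\alpha_k\Big)+t+\frac{\sigma^2}{\kappa}\sup_{k\ge l}\alpha_k . \tag{2.3}$$

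*ii) If $a_0\le D^2$ and the steps are (2.1), then for all $n$*

$$a_n\le\lambda_n\le\Lambda\big((n-D\sqrt n/\sigma)_+\big),\qquad \sigma^2\sum_{k\ge n}\alpha_k^2\le\lambda_n .$$

**Proof.** i) For all $a\ge0$ we have $\psi(a)\ge\kappa(a-t)_+$. Let $c$ be the sum of the last two terms in (2.3). For $k\ge l$, (2.2) gives
$$a_{k+1}-c\le(1-\kappa\alpha_k)(a_k-c).$$
Since $0\le\kappa\alpha_k\le1$, iteration proves (2.3).

ii) The right side of (2.2) is nondecreasing in $a_n$, because $\psi$ is 1-Lipschitz. At $a_n=\lambda_n$ it equals $\lambda_{n+1}$. Hence $a_n\le\lambda_n$ by induction.

Next, $\sigma^2\alpha_k^2\le\alpha_k\psi(\lambda_k)=\lambda_k-\lambda_{k+1}$. This gives the bound on the tail sums. By the Cauchy-Schwarz inequality it also gives $\sum_{k<n}\alpha_k\le D\sqrt n/\sigma$. Finally,

$$N(\lambda_{k+1})-N(\lambda_k)\ge\frac{\sigma^2(\lambda_k-\lambda_{k+1})}{\psi(\lambda_k)^2}=1-\alpha_k .$$

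Summation yields $N(\lambda_n)\ge n-D\sqrt n/\sigma$. $\square$

**Lemma 2.4.** *If $t_0>t_1>\cdots$, $t_k\to0$ and $c_k\in[0,1]$, then*

$$\sum_{k\ge1}c_k\big(\psi(t_{k-1})-\psi(t_k)\big)\ge\psi\Big(\sum_{k\ge1}c_k(t_{k-1}-t_k)\Big).$$

**Proof.** Let $A$ be the union of the disjoint intervals $[t_k,\ t_k+c_k(t_{k-1}-t_k))$, and let $|A|$ be its length. By convexity, the left side is at least $\int_A\psi'$. Since $\psi'$ is nondecreasing, $\int_A\psi'\ge\int_0^{|A|}\psi'=\psi(|A|)$. $\square$

## 3. Mean Square Convergence without Convexity

**Theorem 3.1.** *Let $T$ be any weakly contractive map, let (1.4) hold, and let $E\|x_0-x^*\|^2<\infty$. If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then the sequence (1.3) converges to $x^*$ in mean square. For arbitrary steps in $[0,1]$, the numbers $a_n=E\|x_n-x^*\|^2$ satisfy (2.2) and (2.3) for every regular modulus with which (1.2) holds, in particular for $\phi^*$.*

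**Proof.** Let $\phi$ be a regular modulus for $T$; one exists by Lemma 2.1. Put $r=\|x_n-x^*\|$. The projection is nonexpansive, so

$$\|x_{n+1}-x^*\|\le\big\|(1-\alpha_n)(x_n-x^*)+\alpha_n(Tx_n-Tx^*)-\alpha_n\xi_n\big\|.$$

The sum of the first two vectors on the right is $\mathcal F_n$-measurable and has norm at most $r-\alpha_n\phi(r)$. Using (1.4) and $\phi(r)^2\le\psi(r^2)$, we obtain

$$E\big[\|x_{n+1}-x^*\|^2\mid\mathcal F_n\big]\le r^2-\alpha_n(2-\alpha_n)\psi(r^2)+\sigma^2\alpha_n^2. \tag{3.1}$$

Taking expectations and applying Jensen's inequality gives (2.2), and hence (2.3). For convergence, let $n\to\infty$ in (2.3), then $l\to\infty$, and then $t\to0$. $\square$

**Remark 3.2.** Both conditions on the steps are necessary. Take $G=H=\mathbb R$ and $Tx=x/2$. Errors of variance $\sigma^2$ give $a_{n+1}\ge\sigma^2\alpha_n^2$. Zero errors give $x_n=x_0\prod_{k<n}(1-\alpha_k/2)$.

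## 4. Optimal Estimates of the Convergence Rate

Theorem 3.1 and Lemma 2.3 ii) immediately give the upper bound.

**Theorem 4.1.** *Let $T$ satisfy (1.2) with a regular modulus, let (1.4) hold, and let $E\|x_0-x^*\|^2\le D^2$. Then the sequence (1.3) with the steps (2.1) satisfies, for all $n$,*

$$E\|x_n-x^*\|^2\le\lambda_n\le\Lambda\big((n-D\sqrt n/\sigma)_+\big). \tag{4.1}$$

*In particular, $R_n\le\lambda_n$.*

We first show that (1.3) has the optimal order for every modulus. Put

$$m(r)=\sup_{0<s\le r}\phi(s)/s\in(0,1].$$

The function $r\,m(r)$ increases continuously and strictly from $0$ to $\infty$. It equals $\phi(r)$ when $\phi$ is regular.

**Theorem 4.2.** *Let $\phi$ be any modulus, let $\dim H\ge1$, and let (1.5) hold. Then*

$$R_n\ge\Big(\frac{n\,m(r)^2}{\sigma^2}+\frac{4\pi^2}{r^2}\Big)^{-1},\qquad 0<r\le2D. \tag{4.2}$$

*Define $r_n$ by $r_n\,m(r_n)=\sigma/\sqrt n$. If $n\ge4D^2/\sigma^2$ and $r_n\le2D$, then*

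$$r_n^2/41\le R_n\le8r_n^2. \tag{4.3}$$

*The lower bounds hold already for additive independent Gaussian errors. The upper bound is achieved by (1.3) with the steps (2.1) formed from $\phi^*$.*

**Proof.** We may take $x_0=0$. Fix a unit vector $e$, write $m=m(r)$, and let $\chi(x)$ be the point of $[-r/2,r/2]$ nearest to $(x,e)$. For $|\vartheta|\le r/2$, the map

$$T_\vartheta x=\big(m\vartheta+(1-m)\chi(x)\big)e$$

has the fixed point $\vartheta e$. With $s=\min\{r,\|x-y\|\}$,
$$\|T_\vartheta x-T_\vartheta y\|\le(1-m)s\le s-\phi(s).$$
This implies (1.2), since $s-\phi(s)$ is nondecreasing.

Let the oracle add $\sigma Ze$, where $Z$ is standard normal. The method knows $\chi$, so $(y_n,e)$ is a randomized estimator of $\vartheta$ from $n$ independent normal observations with mean $m\vartheta$ and variance $\sigma^2$. Their Fisher information is $nm^2/\sigma^2$. The prior density $(2/r)\cos^2(\pi\vartheta/r)$ on $[-r/2,r/2]$ vanishes at the endpoints and has Fisher information $4\pi^2/r^2$. By the van Trees inequality [20], the Bayes quadratic risk is at least the reciprocal of the sum of these two numbers. This proves (4.2). The choice $r=r_n$ gives $R_n\ge r_n^2/(1+4\pi^2)\ge r_n^2/41$.

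For the upper bound, note that $\phi^*(2r)\ge r\,m(r)$ and $n-D\sqrt n/\sigma\ge n/2$. Apply Theorem 4.1 and Lemma 2.2 ii) to $\phi^*$. By convexity of $\phi^*$,

$$\phi^*(\sqrt{\lambda_n})\le\sigma\sqrt{2/n}\le\sqrt2\,\phi^*(2r_n)\le\phi^*(2\sqrt2\,r_n).$$

Hence $\lambda_n\le8r_n^2$. $\square$

The next estimate removes the constant factor in the degenerate case. It is proved in Section 5.

**Theorem 4.3.** *Let $\phi$ be a regular modulus, let $\dim H=\infty$, and let (1.5) hold. Suppose that $\varepsilon,\tau_0>0$ satisfy*

$$\eta:=\frac{2(1+\varepsilon)^2}{\varepsilon}\,\frac{w(\tau_0)}{\tau_0}\le1 .$$

*Then for all $n$*

$$R_n\ge\Lambda\big(\tau_0+(1+\varepsilon)^2(1+\eta)^2n\big). \tag{4.4}$$

We can now prove the main result.

**Theorem 4.4.** *Let $\phi$ be a regular modulus, let $\dim H=\infty$, and let (1.5) hold. Then*

$$\lim_{n\to\infty}\frac{R_n}{\Lambda(n)}=\lim_{n\to\infty}\frac{\lambda_n}{\Lambda(n)}=1. \tag{4.5}$$

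*Moreover, the least number of observations $n(t)=\min\{n:R_n\le t\}$ satisfies*

$$n(t)\sim\sigma^2\int_t^{D^2}\frac{ds}{\psi(s)^2}\qquad(t\to0). \tag{4.6}$$

*The method (1.3), (2.1) attains both asymptotic values. If $\mu>0$, the conclusions hold in every dimension, and already for additive independent Gaussian errors.*

**Proof.** Fix $\gamma\in(0,1)$. We claim that for all large $n$

$$\Lambda((1+\gamma)n)\le R_n\le\lambda_n\le\Lambda((1-\gamma)n). \tag{4.7}$$

By Theorem 4.1, only the first inequality needs proof.

Suppose that $\mu=0$. Choose $\varepsilon>0$ with $\varepsilon+(1+\varepsilon)^2<1+\gamma$, and put $\tau_0=\varepsilon n$. By Lemma 2.2 iii), $\eta\to0$ as $n\to\infty$. So (4.4) gives the claim.

Suppose that $\mu>0$. Then Lemma 2.2 iii) gives $\Lambda(\tau)\sim\sigma^2/(\mu^2\tau)$. Letting $n\to\infty$ and then $r\to0$ in (4.2), we get $\liminf nR_n\ge\sigma^2/\mu^2$. The claim follows again.

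Since $\tau\Lambda(\tau)$ is nondecreasing, (4.7) implies
$$\frac{\Lambda(n)}{1+\gamma}\le R_n\le\lambda_n\le\frac{\Lambda(n)}{1-\gamma}.$$
This proves (4.5).

By (4.2), each $R_n$ is positive, so $n(t)\to\infty$ as $t\to0$. For small $t$, (4.7) therefore gives $n(t)\ge N(t)/(1+\gamma)$. It also gives $\lambda_n\le t$ for $n=\lceil N(t)/(1-\gamma)\rceil$. This proves (4.6). $\square$

Only the behaviour of $\phi$ near zero enters these asymptotic values. Evaluating the integral (1.6) yields the following statements for examples considered in [1].

**Corollary 4.5.** *Under the assumptions of Theorem 4.4, let $\phi(r)\sim cr^p$ as $r\to0$, where $c>0$ and $p\ge1$. Then*

$$R_n\sim\Big(\frac{\sigma^2}{p\,c^2n}\Big)^{1/p},\qquad n(t)\sim\frac{\sigma^2}{p\,c^2t^p},$$

*and the steps (2.1) satisfy*

$$\alpha_n\sim\frac{c}{\sigma^2}\Big(\frac{\sigma^2}{p\,c^2n}\Big)^{(p+1)/(2p)}.$$

**Corollary 4.6.** *Under the assumptions of Theorem 4.4, let $\psi(t)=t^2e^{-1/t}$ for small $t$. Then*

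$$R_n\sim\frac2{\ln n},\qquad n(t)\sim\frac{\sigma^2e^{2/t}}{2t^2}.$$

## 5. Proof of the Lower Estimate

We prove Theorem 4.3, again taking $x_0=0$. The fixed point will be close to a sum of orthogonal vectors that any method must discover one after another. Their lengths are chosen so that discovering the first $k$ of them takes about $\tau_k-\tau_0$ observations and leaves the squared error $\Lambda(\tau_k)$.

Put

$$\tau_k=(1+\varepsilon)^k\tau_0,\qquad t_k=\Lambda(\tau_k),\qquad B_k=\psi(t_k)=\sigma^2/w(\tau_k),$$

and, for $k\ge1$,

$$h_k=\tau_k-\tau_{k-1}=\varepsilon\tau_{k-1},\qquad \Delta_k=\sqrt{t_{k-1}-t_k},\qquad b_k=(1+\eta)B_{k-1}/\Delta_k .$$

Lemma 2.2 iii) gives $B_k\ge B_{k-1}/(1+\varepsilon)$. By Lemma 2.2 i),

$$\Delta_k^2=\frac1{\sigma^2}\int_{\tau_{k-1}}^{\tau_k}\psi(\Lambda(\tau))^2d\tau\ge\frac{h_kB_{k-1}^2}{(1+\varepsilon)^2\sigma^2}. \tag{5.1}$$

Consequently,

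$$\frac{2B_{k-1}}{\Delta_k^2}\le\frac{2(1+\varepsilon)^2w(\tau_{k-1})}{\varepsilon\tau_{k-1}}\le\eta,\qquad \frac{b_k^2h_k}{\sigma^2}\le(1+\varepsilon)^2(1+\eta)^2. \tag{5.2}$$

Since $\Delta_k^2\le t_0$ and $h_k$ grows geometrically, (5.1) also shows that $\sum B_k<\infty$.

Let
$$K=\{s\in\ell^2:0\le s_k\le\Delta_k\text{ for all }k\ge1\},\qquad \theta=(\Delta_k)_{k\ge1}\in K.$$
For $s\in K$ write $z_k=s_k/\Delta_k$ and $z_0=1$, and define

$$(Us)_k=s_k-\frac{(1+\eta)B_{k-1}(z_k-z_{k-1})+(1-\eta)B_k(z_{k+1}-z_k)}{\Delta_k}. \tag{5.3}$$

**Lemma 5.1.** *The map $U$ takes $K$ into $\ell^2$, satisfies (1.2) on $K$, and fixes $\theta$. If $j\ge0$ and $s_k=0$ for all $k>j$, then*

$$0\le(Us)_{j+1}\le b_{j+1},\qquad (Us)_k=0\quad(k>j+1). \tag{5.4}$$

**Proof.** Both $U\theta=\theta$ and (5.4) follow by substitution in (5.3).

For $s,s'\in K$ put $v=s-s'$, $u_k=v_k/\Delta_k\in[-1,1]$, $u_0=0$ and $g_k=u_k-u_{k-1}$. Then $Us-Us'=v-f$, where

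$$f_k=\frac{(1+\eta)B_{k-1}g_k+(1-\eta)B_kg_{k+1}}{\Delta_k}.$$

Let $W=\sum_{k\ge1}B_{k-1}g_k^2<\infty$. The two coefficients in the numerator of $f_k$ are nonnegative, and their sum is at most $2B_{k-1}$. The Cauchy-Schwarz inequality and (5.2) give

$$\|f\|^2\le\sum_{k\ge1}\frac{2B_{k-1}}{\Delta_k^2}\Big((1+\eta)B_{k-1}g_k^2+(1-\eta)B_kg_{k+1}^2\Big)\le2\eta W.$$

Taking $s'=\theta$ shows that $Us\in\ell^2$.

The following series converge absolutely, so we may shift indices:

$$
\begin{aligned}
(f,v)&=\sum_{k\ge1}B_{k-1}g_k\big((1+\eta)u_k+(1-\eta)u_{k-1}\big)\\
&=\sum_{k\ge1}B_{k-1}(u_k^2-u_{k-1}^2)+\eta W\\
&=\sum_{k\ge1}(B_{k-1}-B_k)u_k^2+\eta W .
\end{aligned}
$$

By Lemma 2.4 with $c_k=u_k^2$, the last sum is at least $\psi(\|v\|^2)$. Therefore

$$\|Us-Us'\|^2=\|v\|^2-2(f,v)+\|f\|^2\le\|v\|^2-2\psi(\|v\|^2)\le\big(\|v\|-\phi(\|v\|)\big)^2 .\qquad\square$$

**Proof of Theorem 4.3.** Fix $n$ and a method. Let $0<\delta<\phi(D-\sqrt{t_0})$, and put $\delta'=\phi^{-1}(\delta)$ and $\delta_k=2^{-k}\delta$. Choose positive integers $d_k$ so large that

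$$(n+1)\sum_{k\ge1}\frac{D^2}{\delta_k^2d_k}\le\delta. \tag{5.5}$$

*1) A random operator.* Take an orthonormal system $\{e_{k,i}:k\ge1,\ 1\le i\le d_k\}$ in $H$. Let $I_k$ be uniform on $\{1,\dots,d_k\}$, independently of each other, of the seed and of the $V_i$. Set $e_k=e_{k,I_k}$ and $Ls=\sum_ks_ke_k$.

Let $\Pi$ be the projection onto the ball $\|x\|\le D$. Define $S:H\to K$ and $T:H\to H$ by

$$(Sx)_k=\min\big\{\Delta_k,\ ((\Pi x,e_k)-\delta_k)_+\big\},\qquad T=L\circ U\circ S.$$

The map $S$ is nonexpansive, $L$ is an isometry, and $r-\phi(r)$ is nondecreasing. By Lemma 5.1, $T$ satisfies (1.2) on all of $H$.

The range of $T$ is bounded. A nonexpansive self-map of a closed ball in a Hilbert space has a fixed point [21], so $T$ has a fixed point $x^*$. Since $\|\theta\|^2=t_0<D^2$, we have $\|SL\theta-\theta\|\le\delta$, and hence $\|TL\theta-L\theta\|\le\delta$. By (1.2) and the triangle inequality, $\phi(\|L\theta-x^*\|)\le\delta$. Thus

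$$\|x^*-L\theta\|\le\delta',\qquad\|x^*\|\le\sqrt{t_0}+\delta'\le D. \tag{5.6}$$

By (1.5), the restriction of $T$ to $G$ is admissible for every value of $(I_k)$.

*2) The oracle.* Put $q_k=b_k^2/(b_k^2+\sigma^2)$. For $s\in K$ of finite support, let $j$ be the index of its last nonzero coordinate, with $j=0$ if $s=0$. Define

$$Y(s,V)=\sum_{k\le j}(Us)_ke_k+\frac{\mathbf 1\{V\le q_{j+1}\}}{q_{j+1}}\,(Us)_{j+1}e_{j+1}.$$

For $s$ of infinite support put $Y(s,V)=LUs$. Let $\widehat T(x,V)=Y(Sx,V)$.

By (5.4), the mean of $\widehat T(x,V)$ is $Tx$. Its variance is zero in the case of infinite support, and otherwise at most $b_{j+1}^2(1-q_{j+1})/q_{j+1}=\sigma^2$. So $\widehat T$ is an oracle for $T$.

*3) What the method can learn.* Define

$$J_0=0,\qquad J_{i+1}=J_i+\mathbf 1\{V_i\le q_{J_i+1}\}.$$

Consider an auxiliary run $\tilde y_0,\dots,\tilde y_n$ of the method with the same seed. In this run the $i$-th answer is $Y(s^i,V_i)$, where $s^i$ is $S\tilde y_i$ with all coordinates after the $J_i$-th replaced by zero.

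Condition on the seed and on $V_0,\dots,V_{n-1}$. This fixes all the $J_i$. We claim that $\tilde y_i$ is a function of $I_1,\dots,I_{J_i}$ only. This is clear for $i=0$. If it holds up to $i$, then $s^i$ is also a function of these indices. The answer $Y(s^i,V_i)$ involves $e_{J_i+1}$ only when $V_i\le q_{J_i+1}$, and it never involves a later vector. The claim follows for $i+1$.

Thus, for $k>J_i$, the index $I_k$ is conditionally uniform and independent of $\tilde y_i$. By Bessel's inequality, at most $D^2/\delta_k^2$ of its $d_k$ values give $(\Pi\tilde y_i,e_k)>\delta_k$. By (5.5), the event

$$\mathcal E=\{(\Pi\tilde y_i,e_k)\le\delta_k\ \text{ for all }i\le n\text{ and all }k>J_i\}$$

has probability at least $1-\delta$.

On $\mathcal E$ we have $s^i=S\tilde y_i$ for all $i$. By induction, the auxiliary run then coincides with the true run. Hence, on $\mathcal E$,

$$\|y_n-L\theta\|\ge\|\Pi y_n-L\theta\|\ge\Big(\sum_{k>J_n}(\Delta_k-\delta_k)_+^2\Big)^{1/2}\ge\sqrt{t_{J_n}}-\delta. \tag{5.7}$$

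Together with (5.6) and $t_{J_n}\le D^2$, this gives

$$E\|y_n-x^*\|^2\ge E\,t_{J_n}-2D(\delta+\delta')-D^2\delta .$$

The left side is an average over admissible pairs $(T,\widehat T)$, so it is at most the worst-case risk of the method. The law of $J_n$ depends neither on $\delta$ nor on the method. Letting $\delta\to0$, we conclude that

$$R_n\ge E\,\Lambda(\tau_{J_n}). \tag{5.8}$$

*4) Counting observations.* Given $J_i=k-1$, the expected increment $\tau_{J_{i+1}}-\tau_{J_i}$ equals $q_kh_k\le b_k^2h_k/\sigma^2$. By (5.2),

$$E\,\tau_{J_n}\le\tau_0+(1+\varepsilon)^2(1+\eta)^2n.$$

Since $\Lambda$ is convex and decreasing, Jensen's inequality and (5.8) give (4.4). $\square$

**Remark 5.2.** In the degenerate case of Theorem 4.4, the same method is asymptotically minimax for each loss $\|y_n-x^*\|^\nu$ with $0<\nu\le2$, and the risk is asymptotic to $\Lambda(n)^{\nu/2}$. The upper bound follows from Hölder's inequality. For the lower bound, (5.6) and (5.7) give $E\,\Lambda(\tau_{J_n})^{\nu/2}$ in place of (5.8), and $\Lambda^{\nu/2}$ is convex by Lemma 2.2 i).

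## 6. Almost Sure Convergence with the Optimal Steps

The steps (2.1) also control the whole tail of the trajectory at the scale $\lambda_n$. We use the maximal inequality for supermartingales in the standard way; compare [3].

**Theorem 6.1.** *Under the assumptions of Theorem 4.1, for all $n\ge0$ and $t>0$,*

$$P\Big(\sup_{k\ge n}\|x_k-x^*\|^2\ge t\Big)\le\frac{2\lambda_n}{t}.$$

*In particular, $x_n\to x^*$ in norm almost surely.*

**Proof.** By (3.1), the sequence

$$M_k=\|x_k-x^*\|^2+\sigma^2\sum_{j\ge k}\alpha_j^2$$

is a nonnegative supermartingale. Lemma 2.3 ii) gives $EM_n\le2\lambda_n$. The estimate follows from Ville's inequality $P(\sup_{k\ge n}M_k\ge t)\le EM_n/t$. Since $\lambda_n\to0$, it implies almost sure convergence. $\square$

**Remark 6.2.** All our upper bounds hold in every dimension and for all errors satisfying (1.4). In the degenerate case, we do not know whether the constant in (4.5) remains optimal in a fixed finite dimension, or when the errors are required to be additive and independent. By Theorem 4.2, either restriction can lower the asymptotic risk by at most an absolute factor.

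## REFERENCES

[1] Ya. I. Alber, C. E. Chidume and J. Li, "Stochastic Approximation Method for Fixed Point Problems," *Applied Mathematics*, Vol. 3, 2012, pp. 2123-2132.

[2] Ya. I. Alber and S. Guerre-Delabriere, "Principle of Weakly Contractive Maps in Hilbert Spaces," *Operator Theory: Advances and Applications*, Vol. 98, 1997, pp. 7-22.

[3] M. Neri, N. Pischke and T. Powell, "An Abstract Effective Convergence Theorem for Stochastic Processes, with Applications to Stochastic Approximation," arXiv:2504.12922.

[4] H. H. Nguyen and S. T. Maguluri, "Stochastic Approximation for Nonlinear Discrete Stochastic Control: Finite-Sample Bounds," arXiv:2304.11854.

[5] M. Bravo and R. Cominetti, "Stochastic Fixed-Point Iterations for Nonexpansive Maps: Convergence and Error Bounds," *SIAM Journal on Control and Optimization*, Vol. 62, 2024, pp. 191-219.

[6] T. Yang, T. Jiang, Y. Chi, A. Cutkosky and L. Xiao, "Stochastic Inertial Krasnosel'skii-Mann Iteration Achieves Near-Optimal Sample Complexity," arXiv:2609.28543.

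[7] Y. Shehu, "Adaptivity, Anchoring, and the Exact Oracle Complexity of Stochastic Fixed-Point Iterations," arXiv:2610.00295.

[8] A. Ramdas and A. Singh, "Optimal Rates for Stochastic Convex Optimization under Tsybakov Noise Condition," *International Conference on Machine Learning*, 2013.

[9] A. Juditsky and Yu. Nesterov, "Deterministic and Stochastic Primal-Dual Subgradient Algorithms for Uniformly Convex Minimization," *Stochastic Systems*, Vol. 4, 2014, pp. 44-80.

[10] Y. Zhu, S. Chatterjee, J. Duchi and J. Lafferty, "Local Minimax Complexity of Stochastic Convex Optimization," *Advances in Neural Information Processing Systems*, 2016.

[11] B. T. Polyak and A. B. Juditsky, "Acceleration of Stochastic Approximation by Averaging," *SIAM Journal on Control and Optimization*, Vol. 30, 1992, pp. 838-855.

[12] J. C. Duchi and F. Ruan, "Asymptotic Optimality in Stochastic Optimization," *Annals of Statistics*, Vol. 49, 2021, pp. 21-48.

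[13] A. Dvoretzky, "On Stochastic Approximation," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, 1956, pp. 39-55.

[14] A. S. Nemirovsky and D. B. Yudin, "Problem Complexity and Method Efficiency in Optimization," Wiley, New York, 1983.

[15] J. Park and E. K. Ryu, "Exact Optimal Accelerated Complexity for Fixed-Point Iterations," *International Conference on Machine Learning*, 2022.

[16] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower Bounds for Finding Stationary Points I," *Mathematical Programming*, Vol. 184, 2020, pp. 71-120.

[17] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, "Lower Bounds for Non-Convex Stochastic Optimization," *Mathematical Programming*, Vol. 199, 2023, pp. 165-214.

[18] M. Bravo and J. P. Contreras, "Stochastic Halpern Iteration in Normed Spaces and Applications to Reinforcement Learning," arXiv:2403.12338.

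[19] D. W. Boyd and J. S. W. Wong, "On Nonlinear Contractions," *Proceedings of the American Mathematical Society*, Vol. 20, 1969, pp. 458-464.

[20] R. D. Gill and B. Y. Levit, "Applications of the van Trees Inequality: A Bayesian Cramér-Rao Bound," *Bernoulli*, Vol. 1, 1995, pp. 59-79.

[21] F. E. Browder, "Fixed-Point Theorems for Noncompact Mappings in Hilbert Space," *Proceedings of the National Academy of Sciences of the USA*, Vol. 53, 1965, pp. 1272-1276.
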